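\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dl}{\underline{d}}
\newcommand{\du}{\overline{d}}

\title{A short proof of Dolgopolik's global optimality conditions for nonsmooth DC optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Dolgopolik's characterization of the global minimizers of a DC function on a Hilbert space in
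terms of global codifferentials. It rests on one inequality: if a convex function has a finite infimum $\mu$, and
$(a_*, v_*)$ is the element of least norm in any of its affine support sets, then $a_* \mu \ge a_*^2 + \| v_* \|^2$.
The inequality is derived from the projection theorem alone and yields necessity and sufficiency at once. We also apply
it to constrained problems and recover from it the $\varepsilon$-subdifferential formula on which the original proof
was built.
\end{abstract}

\section{Introduction}

Global minimizers of a difference of convex (DC) functions can be characterized by means of convex analysis. The best
known criterion, due to Hiriart-Urruty \cite{HU}, compares the $\varepsilon$-subdifferentials of the two components.
Other criteria come from Demyanov's approach to nonsmooth analysis through families of affine functions
\cite{Demyanov,Polyakova}; see \cite{Abbasov} for their comparison in the polyhedral case. Within this approach
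Dolgopolik \cite[Theorem~1]{D} proved that, for a DC function that is bounded below on a Hilbert space, global
optimality is decided by the signs of the first coordinates of the least-norm elements of certain closed convex sets.

The proof in \cite{D} has three stages. The first and longest describes the $\varepsilon$-subdifferentials of a convex
function through an arbitrary affine support set $S$. Since $S$ may be unbounded, one has to prove that an auxiliary
hypograph is closed, and then treat vertical and nonvertical separating hyperplanes separately. The second stage deduces
that $(\mu, 0) \in S$, where $\mu$ is the infimum of the function. The third gives three different arguments, one for
each possible sign of the first coordinate of the least-norm element. The proof for piecewise affine functions in
\cite[Lemma~1]{D2} has the same plan, with the $\varepsilon$-subdifferential formula quoted from the literature. These
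are the closest earlier proofs known to us.

Our goal is to replace all three stages by one computation. We add the same term to both sides of the inequality that
characterizes the least-norm element, take a supremum, and then take an infimum. No subdifferentials, conjugate
functions, auxiliary sets or subsequences are involved, and the computation does not depend on the sign in question.

The optimality conditions, their reduction to the nonnegativity of a family of convex functions, and the use of the
projection inequality in this setting are all taken from \cite{D,D2}. Tilting a separating hyperplane is an old device,
familiar from proofs of the Fenchel--Moreau theorem (cf.~\cite[Theorem~1.11]{Brezis}). The contribution of this note is
the proof of Proposition~\ref{Prp_Main}, where the tilt makes the unknown infimum appear on both sides of one inequality.

Section~\ref{Sect_Support} contains this computation. In Section~\ref{Sect_OptCond} we prove the main theorem of
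\cite{D} under its original assumptions, and then its two constrained versions, the second of which needs a small
correction. Section~\ref{Sect_Connections} shows that the first two stages of the original proof follow from our
inequality.

\section{Least-norm elements of affine support sets}
\label{Sect_Support}

Let $\HH$ be a real Hilbert space, and give $\R \times \HH$ the Hilbert norm $\| (a, v) \| = \sqrt{a^2 + \| v \|^2}$.
For a nonempty set $S \subseteq \R \times \HH$ put
$$
  G_S(y) = \sup_{(a, v) \in S} \big( a + \langle v, y \rangle \big) \in \R \cup \{ + \infty \}, \quad y \in \HH.
$$
If $S$ is closed and convex, it is called \textit{an affine support set} of the function $G_S$. By the projection
theorem \cite[Theorem~5.2]{Brezis}, such a set has a unique element $p = (a_*, v_*)$ of least norm, and
\begin{equation} \label{Projection}
  a_* a + \langle v_*, v \rangle \ge \| p \|^2 \quad \forall (a, v) \in S.
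\end{equation}
We write $a(S) = a_*$. This is the only external result used in the proof of the main theorem.

\begin{proposition} \label{Prp_Main}
Let $S \subseteq \R \times \HH$ be a nonempty closed convex set with least-norm element $p = (a_*, v_*)$, and let
$\mu = \inf_{y \in \HH} G_S(y)$ be finite. Then
\begin{equation} \label{MainInequality}
  a_* \mu \ge \| p \|^2.
\end{equation}
In particular, $\mu \ge 0$ if and only if $a_* \ge 0$.
\end{proposition}

\begin{proof}
Fix $s > |a_*|$, so that $s$ and $s + a_*$ are positive. For $y \in \HH$, add $s (a + \langle v, y \rangle)$ to both
sides of \eqref{Projection} and take the supremum over $(a, v) \in S$. The result is
$$
  (s + a_*) \, G_S\left( \frac{s y + v_*}{s + a_*} \right) \ge s \, G_S(y) + \| p \|^2.
$$
As $y$ runs over $\HH$, so does $(s y + v_*) / (s + a_*)$. Taking the infimum over $y$ therefore gives
$(s + a_*) \mu \ge s \mu + \| p \|^2$, which is \eqref{MainInequality}.

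If $p \ne 0$, then $a_* \mu > 0$, so $a_*$ and $\mu$ have the same sign. If $p = 0$, then $a_* = 0$, and $\mu \ge 0$
because $0 \in S$.
\end{proof}

\begin{corollary} \label{Crl_Family}
Let $\{ S_z \}$ be a nonempty family of affine support sets of finite-valued functions, and let
$\Phi = \inf_z G_{S_z}$ be bounded below. Then $\Phi \ge 0$ on $\HH$ if and only if $a(S_z) \ge 0$ for all $z$.
\end{corollary}

\begin{proof}
Each number $\mu_z = \inf_y G_{S_z}(y)$ is finite, since $G_{S_z} \ge \Phi$. Moreover, $\Phi \ge 0$ if and only if
$\mu_z \ge 0$ for all $z$. Now apply Proposition~\ref{Prp_Main}.
\end{proof}

\section{Global codifferentials and optimality conditions}
\label{Sect_OptCond}

We first recall the definitions from \cite{D}. A DC function is a function $f = g - h$, where $g, h \colon \HH \to \R$
are closed and convex. Given arbitrary affine support sets $S_g$ of $g$ and $S_h$ of $h$, put
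\begin{align*}
  \dl f(x) &= \big\{ (a + \langle v, x \rangle - g(x), v) \bigm| (a, v) \in S_g \big\}, \\
  \du f(x) &= \big\{ (h(x) - b - \langle w, x \rangle, - w) \bigm| (b, w) \in S_h \big\}.
\end{align*}
The pair $D f = [\dl f, \du f]$ is called \textit{a global codifferential} of $f$. Both sets are nonempty, closed and
convex, being images of $S_g$ and $S_h$ under affine homeomorphisms. By substitution,
\begin{equation} \label{Increments}
  G_{\dl f(x)}(y) = g(x + y) - g(x), \qquad G_{- \du f(x)}(y) = h(x + y) - h(x).
\end{equation}

\begin{theorem}[{Dolgopolik \cite[Theorem~1]{D}}] \label{Thrm_Main}
Let $f$ be a DC function that is bounded below, $D f$ be any of its global codifferentials, $x_* \in \HH$, and $C$ be
any set with $\cl\co C = \du f(x_*)$. Then $x_*$ is a global minimizer of $f$ if and only if
$a(\dl f(x_*) + z) \ge 0$ for all $z \in C$.
\end{theorem}

\begin{proof}
A continuous linear functional has the same infimum on $C$ as on $\cl\co C$. Hence \eqref{Increments} gives
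$\inf_{(b, w) \in C} (b + \langle w, y \rangle) = h(x_*) - h(x_* + y)$, and so
\begin{equation} \label{Envelope}
  \inf_{z \in C} G_{\dl f(x_*) + z}(y) = f(x_* + y) - f(x_*) \quad \forall y \in \HH.
\end{equation}
The right-hand side is bounded below, and it is nonnegative for all $y$ exactly when $x_*$ is a global minimizer.
Corollary~\ref{Crl_Family} completes the proof.
\end{proof}

\begin{remark}
The supplements to the theorem given in \cite{D} are retained. The criterion for a global maximum is
Theorem~\ref{Thrm_Main} for $-f$, with the codifferential $[-\du f, -\dl f]$. The particular choice
$C = \{ (h^*(w) + h(x_*) - \langle w, x_* \rangle, -w) \mid w \in \dom h^* \}$ corresponds to
$S_h = \cl\co\{ (-h^*(w), w) \mid w \in \dom h^* \}$. Finally, if the least-norm element $p = (a_*, v_*)$ of
$\dl f(x_*) + z$ has $a_* < 0$, then dividing \eqref{Projection} by $a_*$ and using \eqref{Envelope} one finds a
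better point: $f(x_* + v_* / a_*) - f(x_*) \le \| p \|^2 / a_* < 0$.
\end{remark}

The proof of the main theorem is now complete. The constrained versions follow by applying Corollary~\ref{Crl_Family}
to other families of sets. We use the same reductions as \cite{D}, together with the evident rules
$$
  G_{\cl\co S} = G_S, \quad G_{S \cup T} = \max\{ G_S, G_T \}, \quad G_{S + \lambda T} = G_S + \lambda G_T
  \quad (\lambda \ge 0)
$$
for finite-valued $G_S$ and $G_T$. We also use two standard facts: a finite closed convex function on $\HH$ is
continuous \cite[Corollary~I.2.5]{ET}, and in finite dimensions it is locally Lipschitz continuous
\cite[Theorem~10.4]{R}.

Below, each $f_k = g_k - h_k$ is a DC function with a fixed global codifferential, $x_*$ is a feasible point of the
problem at hand, and $C_k$ is any set with $\cl\co C_k = \du f_k(x_*)$. The index sets $I$ and $J$ are finite and
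disjoint, and do not contain $0$. Consider first the problem
$$
  \min f_0(x) \quad \text{subject to} \quad f_i(x) \le 0, \quad i \in I. \eqno{(\mathcal{P}_I)}
$$
Call $x$ \textit{strictly feasible} if $f_i(x) < 0$ for all $i \in I$. For a tuple $z$ of points $z_k \in C_k$,
$k \in I \cup \{ 0 \}$, put
$$
  L(z) = \cl\co\Big( \big( \dl f_0(x_*) + z_0 \big) \cup
  \bigcup_{i \in I} \big( \dl f_i(x_*) + z_i + (f_i(x_*), 0) \big) \Big).
$$

\begin{theorem}[{Dolgopolik \cite[Theorem~2]{D}}]
Suppose that some globally optimal solution $\overline{x}$ of $(\mathcal{P}_I)$ is a limit of strictly feasible points.
Then $x_*$ is globally optimal if and only if $a(L(z)) \ge 0$ for all $z$.
\end{theorem}

\begin{proof}
The function $G_{L(z)}$ is a maximum of finitely many terms, each depending on its own $z_k$. The infimum over $z$ can
therefore be taken term by term, and \eqref{Envelope} gives
$$
  \Phi(y) := \inf_z G_{L(z)}(y) = \max\Big\{ f_0(x_* + y) - f_0(x_*), \: \max_{i \in I} f_i(x_* + y) \Big\}.
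$$
This function is bounded below: it is positive when $x_* + y$ is infeasible, and is at least
$f_0(\overline{x}) - f_0(x_*)$ otherwise. By Corollary~\ref{Crl_Family} the stated condition means that $\Phi \ge 0$,
i.e. that $f_0(x) \ge f_0(x_*)$ for every strictly feasible $x$. This holds if $x_*$ is optimal. Conversely, it implies
$f_0(\overline{x}) \ge f_0(x_*)$ by continuity.
\end{proof}

Now add equality constraints:
$$
  \min f_0(x) \quad \text{subject to} \quad f_i(x) \le 0, \: i \in I, \quad f_j(x) = 0, \: j \in J.
  \eqno{(\mathcal{P}_{IJ})}
$$
Let $\Omega$ be the feasible set, $f_* = \inf_{\Omega} f_0$, and
$$
  \varphi = \sum_{i \in I} \max\{ f_i, 0 \} + \sum_{j \in J} |f_j|, \qquad F_{\lambda} = f_0 + \lambda \varphi.
$$
Choose sets $D_j$ with $\cl\co D_j = \dl f_j(x_*)$, $j \in J$. For $\lambda \ge 0$ and a tuple $z$ of points
$z_k \in C_k$, $k \in I \cup J \cup \{ 0 \}$, and $u_j \in D_j$, $j \in J$, put
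\begin{align*}
  Q_{\lambda}(z) = \cl\Big\{ &\dl f_0(x_*) + z_0
  + \lambda \sum_{i \in I} \Big[ \co\big( (\dl f_i(x_*) + (f_i(x_*), 0)) \cup (- \du f_i(x_*)) \big) + z_i \Big] \\
  &+ \lambda \sum_{j \in J} \Big[ 2 \co\big( \dl f_j(x_*) \cup (- \du f_j(x_*)) \big) + z_j - u_j \Big] \Big\}.
\end{align*}

\begin{theorem}[{cf.~\cite[Theorem~4]{D}}] \label{Thrm_Equality}
Let $\HH$ be finite dimensional. Suppose that every globally optimal solution of $(\mathcal{P}_{IJ})$ has a
neighbourhood on which $\varphi \ge \tau \dist(\cdot, \Omega)$ for some $\tau > 0$, and that the set
$\{ x \mid F_{\lambda_0}(x) < f_* \}$ is bounded (possibly empty) for some $\lambda_0 \ge 0$. Then $x_*$ is globally
optimal if and only if there exists $\lambda \ge 0$ such that $F_{\lambda}$ is bounded below and
$a(Q_{\lambda}(z)) \ge 0$ for all $z$.
\end{theorem}

\begin{proof}
Write $A_k = g_k(x_* + y) - g_k(x_*)$ and $B_k = h_k(x_* + y) - h_k(x_*)$. By \eqref{Increments} and the feasibility
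of $x_*$,
\begin{align*}
  \inf_z G_{Q_{\lambda}(z)}(y) &= A_0 - B_0 + \lambda \sum_{i \in I} \big( \max\{ A_i + f_i(x_*), B_i \} - B_i \big) \\
  &\quad + \lambda \sum_{j \in J} \big( 2 \max\{ A_j, B_j \} - B_j - A_j \big)
  = F_{\lambda}(x_* + y) - F_{\lambda}(x_*).
\end{align*}
By Corollary~\ref{Crl_Family} the stated condition means that $x_*$ is a global minimizer of some $F_{\lambda}$. This
implies that $x_*$ is optimal, since $F_{\lambda} = f_0$ on $\Omega$.

The converse is the usual exact penalty argument (cf.~\cite[Proposition~2.4.3]{Clarke} and \cite[Theorem~3]{D}).
Suppose that $x_*$ is optimal but minimizes no $F_{\lambda}$. For each $n \in \mathbb{N}$ choose $x_n$ with
$f_0(x_n) + n \varphi(x_n) < f_*$. Then $F_{\lambda_0}(x_n) < f_*$ for $n \ge \lambda_0$, so a subsequence of
$\{ x_n \}$ converges to a point $\overline{x}$. By continuity $\varphi(\overline{x}) = 0$ and
$f_0(\overline{x}) \le f_*$, i.e. $\overline{x}$ is optimal. Let $y_n$ be a point of $\Omega$ nearest to $x_n$, and
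$K$ be a Lipschitz constant of $f_0$ near $\overline{x}$. Along the subsequence $y_n \to \overline{x}$, and for large $n$
$$
  f_* \le f_0(y_n) \le f_0(x_n) + K \dist(x_n, \Omega) \le f_0(x_n) + \frac{K}{\tau} \varphi(x_n) \le F_n(x_n) < f_*,
$$
a contradiction.
\end{proof}

The requirement that $F_{\lambda}$ be bounded below holds automatically if $\lambda \ge \lambda_0$ and $f_*$ is
finite. It is absent from the statement of \cite[Theorem~4]{D}, but without it sufficiency fails.

\begin{example}
Let $\HH = \R$, $I = \{ 1 \}$, $J = \emptyset$, $f_0(x) = x$, $f_1(x) = - x - 1$, and $x_* = 0$. Take $h_0 = h_1 = 0$
and one-point affine support sets. Then $\varphi = \dist(\cdot, \Omega)$ and $F_1 \ge -1 = f_*$, so the assumptions of
Theorem~\ref{Thrm_Equality} hold. For $\lambda = 0$ one has $Q_0(z) = \{ (0, 1) \}$ and $a(Q_0(z)) = 0$, although
$x_*$ is not optimal.
\end{example}

\section{Some connections with earlier results}
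\label{Sect_Connections}

If one already knows that $(\mu, 0) \in S$, then \eqref{MainInequality} is just \eqref{Projection} at this point. It is
this inclusion that takes most of the work in \cite{D}. Since our proof does not use it, the order can be reversed.

\begin{corollary}[{\cite[Propositions~1 and 2]{D}}] \label{Crl_Subdiff}
Let $S \subseteq \R \times \HH$ be nonempty, closed and convex. If $\mu = \inf_y G_S(y)$ is finite, then
$(\mu, 0) \in S$. Furthermore, for any $x \in \dom G_S$ and $\varepsilon \ge 0$, whether or not $\mu$ is finite,
$$
  \partial_{\varepsilon} G_S(x) = \big\{ v \bigm| \exists a \colon (a, v) \in S, \:
  a + \langle v, x \rangle \ge G_S(x) - \varepsilon \big\}.
$$
\end{corollary}

\begin{proof}
The function $G_{S - (\mu, 0)} = G_S - \mu$ has infimum $0$. By \eqref{MainInequality} the least-norm element of
$S - (\mu, 0)$ is zero, which proves the first claim.

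By definition, $v \in \partial_{\varepsilon} G_S(x)$ means that the number
$c = \inf_y (G_S(y) - \langle v, y \rangle)$ satisfies $c + \langle v, x \rangle \ge G_S(x) - \varepsilon$. In this case
$c$ is finite, and the first claim applied to $S - (0, v)$ gives $(c, v) \in S$. The opposite inclusion holds because
$(a, v) \in S$ implies $c \ge a$.
\end{proof}

In particular, $G_S \ge 0$ if and only if $S$ meets the ray $[0, +\infty) \times \{ 0 \}$. By \eqref{Envelope}, which
does not require $f$ to be bounded below, $x_*$ is a global minimizer of a DC function $f$ if and only if each set
$\dl f(x_*) + z$, $z \in C$, meets this ray. This is the alternative criterion of \cite[Section~5]{D}. Its finite
dimensional forms for compact and polyhedral sets appear in \cite{Demyanov,Polyakova}.

\section{Conclusions}

The least-norm optimality conditions of \cite{D} all come from the inequality $a_* \mu \ge \| (a_*, v_*) \|^2$. Its
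proof needs only the projection theorem and the fact that an infimum over the whole space is unchanged by a dilation and
a translation of the variable. Consequently, unbounded affine support sets in a Hilbert space require no more work than
polytopes.

\begin{thebibliography}{10}

\bibitem{Abbasov}
M.~E. Abbasov. Directional differentiability, coexhausters, codifferentials and polyhedral DC functions.
arXiv:2111.13265, 2021.

\bibitem{Brezis}
H.~Brezis. \textit{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer, New York, 2011.

\bibitem{Clarke}
F.~H. Clarke. \textit{Optimization and Nonsmooth Analysis}. Wiley, New York, 1983.

\bibitem{Demyanov}
V.~F. Demyanov. Proper exhausters and coexhausters in nonsmooth analysis. \textit{Optimization}, 61:1347--1368, 2012.

\bibitem{D}
M.~V. Dolgopolik. New global optimality conditions for nonsmooth DC optimization problems. arXiv:1808.03590, 2018.

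\bibitem{D2}
M.~V. Dolgopolik. The method of codifferential descent for convex and global piecewise affine optimization.
arXiv:1807.05538, 2018.

\bibitem{ET}
I.~Ekeland and R.~Temam. \textit{Convex Analysis and Variational Problems}. SIAM, Philadelphia, 1999.

\bibitem{HU}
J.-B. Hiriart-Urruty. From convex optimization to nonconvex optimization. Necessary and sufficient conditions for
global optimality. In \textit{Nonsmooth Optimization and Related Topics}, pages 219--239. Plenum, New York, 1989.

\bibitem{Polyakova}
L.~N. Polyakova. On global unconstrained minimization of the difference of polyhedral functions.
\textit{J. Glob. Optim.}, 50:179--195, 2011.

\bibitem{R}
R.~T. Rockafellar. \textit{Convex Analysis}. Princeton University Press, Princeton, 1970.

\end{thebibliography}

\end{document}
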